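# Failure of convergence of the 99%-of-the-way scheme with the HKM direction for semidefinite programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the primal-dual interior-point method with the HKM direction need not converge to optimality when its steps are chosen by the ratio test alone. For every step fraction $\tau\in[0.99,1)$ we construct a semidefinite program of order 18 and a specially chosen strictly feasible starting point from which both objective values converge to wrong limits. The result covers common and separate step lengths, with or without Mehrotra's corrector, and any continuous centering rule bounded away from zero. In contrast, the Nesterov–Todd direction converges linearly from every strictly feasible point on every self-scaled cone, given a common step length, no corrector, and centering parameters bounded away from zero and one. From an infeasible start, both uncorrected directions can fail on a problem of order 2.

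## 1 Introduction

Convergence proofs for primal-dual path-following methods keep the iterates in a neighborhood of the central path. Implementations usually just move a fixed fraction of the distance to the boundary of the cone. Todd [16] asked in 1994 why such long steps work for linear programming. Rangarajan and Todd [15] analyzed infeasible-interior-point methods for self-scaled cones in very wide neighborhoods, which they regarded as approximations to this 99%-of-the-way scheme. Their results leave open whether the scheme itself converges.

For semidefinite programming there are two main search directions. The Nesterov–Todd (NT) direction [14] is the one used in [15]. The HKM direction of Helmberg, Rendl, Vanderbei and Wolkowicz [7], Kojima, Shindoh and Hara [8], and Monteiro [11] is implemented in CSDP [2] and SDPT3 [17], usually with the corrector of Mehrotra [10]. Both directions give polynomial algorithms when a neighborhood is enforced [11, 14, 19].

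Several failures of interior-point methods are known. Primal affine scaling can fail for linear programming with very long steps (Mascarenhas [9]) and for semidefinite programming (Muramatsu [12]). Wächter and Biegler [18] gave a nonconvex example for infeasible line-search methods, and Cartis [3] exhibited failure of a variant of Mehrotra's corrector. The closest work is that of Muramatsu and Vanderbei [13]. They found a semidefinite program on which primal-dual affine scaling fails with the HKM direction and succeeds with the NT direction. Their methods have no centering term, and centering is what one expects to drive the iterates away from the boundary.

Our main result, Theorem 4.5, is that centering does not rescue the HKM direction when the step fraction is at least 0.99. Eight eigenvalues of $XS$ tend to zero while the others do not, and the step lengths are summable. The starting point is strictly feasible but not central, and we obtain it from a fixed-point theorem.

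Two shorter results locate the cause. Theorem 3.2 shows that, with a common step length and no corrector, this cannot happen for the NT direction from a feasible start. In particular it cannot happen for linear programming under these conditions. Proposition 3.3 shows that feasibility cannot be dropped from Theorem 3.2.

Section 2 states the algorithm and an eigenvalue lemma. Section 3 treats the NT direction and Section 4 the HKM direction; the two can be read independently. Section 5 lists some open questions.

## 2 Preliminaries

Let $E$ be a Euclidean Jordan algebra of rank $\nu$, with unit $e$, scalar product $\langle s,x\rangle=\operatorname{tr}(s\circ x)$, quadratic representation $P(\cdot)$, and cone of squares $K$ (see [4]). These cones are exactly the self-scaled cones [6], and we use the standard barrier $-\ln\det$. We write $x\succeq x'$ for $x-x'\in K$. In semidefinite programming, $E$ consists of the symmetric matrices with a given block-diagonal structure, and $P(w)s=wsw$. The problems are

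$$(P)\quad \min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad (D)\quad \max\{\langle b,y\rangle: A^*y+s=c,\ s\in K\},$$

where $A$ is surjective. For $x,s\in\operatorname{int}K$, let $\mu=\langle s,x\rangle/\nu$. Given a centering parameter $\beta$, the search direction solves the

**Newton Equations**

$$A^*\Delta y+\Delta s=c-A^*y-s,\qquad A\Delta x=b-Ax,\qquad \Delta x+\mathcal H\Delta s=\beta\mu s^{-1}-x. \tag{2.1}$$

For the NT direction, $\mathcal H=P(w)$, where the scaling point $w\in\operatorname{int}K$ satisfies $P(w)s=x$. For the HKM direction, $\mathcal H\Delta s=\operatorname{sym}(x\,\Delta s\,s^{-1})$, where $\operatorname{sym}(M)=(M+M^T)/2$. Both operators are positive definite, so (2.1) has a unique solution.

To use *Mehrotra's corrector* with the HKM direction, one first solves (2.1) with $\beta=0$ to get the predictor $(\Delta x^a,\Delta s^a)$. One then solves (2.1) with $-\operatorname{sym}(\Delta x^a\Delta s^as^{-1})$ added to the last right-hand side.

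**Algorithm 1 :**

1. Let $\tau\in(0,1)$, $0<\beta_{\min}\le\beta_{\max}\le1$, $x_0,s_0\in\operatorname{int}K$ and $y_0$ be given. Set $k=0$.
2. Choose $\beta_k\in[\beta_{\min},\beta_{\max}]$ and compute the search direction.
3. Set $\alpha_p=\min(1,\tau\sup\{\alpha: x_k+\alpha\Delta x\in K\})$ and $\alpha_d=\min(1,\tau\sup\{\alpha: s_k+\alpha\Delta s\in K\})$. In the *separate* variant keep these values. In the *common* variant replace both by their minimum $\alpha_k$.
4. Set $x_{k+1}=x_k+\alpha_p\Delta x$ and $(y_{k+1},s_{k+1})=(y_k,s_k)+\alpha_d(\Delta y,\Delta s)$. Increase $k$ by 1 and return to Step 2.

Throughout, $\epsilon:=1-\tau$. A step $\alpha\ge0$ goes at most the fraction $\tau$ of the way to the boundary if and only if

$$\tau x+\alpha\Delta x\succeq0, \tag{2.2}$$

and it goes exactly that fraction if the left-hand side is also singular. If (2.2) holds, it also holds with $\alpha-\epsilon\alpha'$ in place of $\alpha$ for $0\le\alpha'\le\alpha$. Hence

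$$x+\alpha\Delta x\succeq\epsilon\,(x+\alpha'\Delta x)\qquad(0\le\alpha'\le\alpha). \tag{2.3}$$

Let $\lambda_1(x,s)\le\dots\le\lambda_\nu(x,s)$ be the eigenvalues of $P(s^{1/2})x$. Their sum is $\langle s,x\rangle$. For matrices, part (c) of the next lemma is an inequality of Bhatia and Kittaneh [1].

**Lemma 2.1** *Let $x,s,a\in\operatorname{int}K$. For each $i$:*

*(a) $\lambda_i(P(a)x,P(a)^{-1}s)=\lambda_i(x,s)$;*

*(b) if $x'\succeq\epsilon x$ and $s'\succeq\epsilon s$, then $\lambda_i(x',s')\ge\epsilon^2\lambda_i(x,s)$;*

*(c) $\sqrt{\lambda_i(x,s)}$ is at most the $i$-th smallest eigenvalue of $(x+s)/2$.*

**Proof :** The number of positive eigenvalues of an element of $E$ is invariant under $P(a)$ and nondecreasing in the order $\succeq$ (see [5]). So, for $t>0$, the number of $i$ with $\lambda_i(x,s)>t$ is the number of positive eigenvalues of $x-ts^{-1}$.

Part (a) now follows from $(P(a)^{-1}s)^{-1}=P(a)s^{-1}$. Inversion reverses the order, so $x'-\epsilon^2t(s')^{-1}\succeq\epsilon(x-ts^{-1})$, which gives (b). Finally, $s+ts^{-1}\succeq2\sqrt t\,e$ yields $x+s-2\sqrt t\,e\succeq x-ts^{-1}$, which gives (c). □

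## 3 Global convergence with the Nesterov–Todd direction

Consider the common variant of Algorithm 1 with the NT direction and a strictly feasible start. Define

$$B:=\frac{32\nu^2}{\epsilon^4\beta_{\min}^2},\qquad c_1:=1,\qquad c_{m+1}:=Bc_m^2,$$

$$T_m:=\frac{\lambda_1+\dots+\lambda_m}{\mu},\qquad \Phi:=\min_{1\le m\le\nu}\frac{T_m}{c_m}.$$

**Lemma 3.1** *The quantity $\Phi$ does not decrease from one iterate to the next.*

**Proof :** By Lemma 2.1(a) we may scale so that $\mu=1$ and $x=s=v$, where $v$ has eigenvalues $\sqrt{\lambda_i}$. Then

$$\Delta x+\Delta s=\beta v^{-1}-v,\qquad\langle\Delta s,\Delta x\rangle=0. \tag{3.1}$$

Let $\Sigma_m(\alpha)$ be the sum of the $m$ smallest $\lambda_i(x+\alpha\Delta x,s+\alpha\Delta s)$. Since $\mu$ does not increase and $T_\nu=\nu$ always, it suffices to show $\Sigma_m(\alpha_k)\ge c_m\Phi$ for each $m<\nu$.

Put $D:=c_m\Phi/\epsilon^2$ and $\bar\alpha:=2D/\beta$, so that $\bar\alpha\ge2D\ge2\Phi$. If $T_m\ge D$, the claim follows from (2.3) and Lemma 2.1(b). So suppose $T_m<D$. Then

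$$\nu\ \ge\ \lambda_{m+1}\ \ge\ c_{m+1}\Phi-D\ \ge\ \frac{16\nu^2D^2}{\beta^2\Phi}=\frac{4\nu^2\bar\alpha^2}{\Phi}. \tag{3.2}$$

In particular, $D\le\beta/16$ and $\bar\alpha\nu^2/(2\lambda_{m+1})\le\beta/16$.

Let $\alpha:=\min(\alpha_k,\bar\alpha)$. By (3.1), the squared eigenvalues of the average of $x+\alpha\Delta x$ and $s+\alpha\Delta s$ are

$$\gamma_i=\lambda_i+\alpha(\beta-\lambda_i)+\alpha^2\frac{(\beta-\lambda_i)^2}{4\lambda_i}.$$

For $i\le m$ we have $\Phi\le\lambda_i\le D$, so $\gamma_i\le D+\bar\alpha+\bar\alpha^2/(4\Phi)\le\bar\alpha^2/\Phi$. For $i>m$ we have $\gamma_i\ge(1-\alpha/2)^2\lambda_i\ge\bar\alpha^2/\Phi$ by (3.2). Thus the $\gamma_i$ with $i>m$ are the largest.

By (3.1), $\Sigma_\nu(\alpha)=\sum_i(\lambda_i+\alpha(\beta-\lambda_i))$. Also

$$\sum_{i>m}\frac{(\beta-\lambda_i)^2}{4\lambda_i}\le\frac14\Big(\frac{\nu}{\lambda_{m+1}}+\nu\Big)\le\frac{\nu^2}{2\lambda_{m+1}}.$$

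Lemma 2.1(c) therefore gives

$$\Sigma_m(\alpha)\ \ge\ \Sigma_\nu(\alpha)-\sum_{i>m}\gamma_i\ \ge\ T_m+\alpha\Big(\beta-D-\frac{\bar\alpha\nu^2}{2\lambda_{m+1}}\Big)\ \ge\ T_m+\frac{\alpha\beta}2 .$$

If $\alpha=\alpha_k$, this is at least $c_m\Phi$. Otherwise $\Sigma_m(\bar\alpha)\ge D$, and (2.3) with Lemma 2.1(b) gives $\Sigma_m(\alpha_k)\ge\epsilon^2D=c_m\Phi$. □

**Theorem 3.2** *Let $\tau\in(0,1)$ and $\beta_{\max}<1$. From any strictly feasible start, the common variant of Algorithm 1 with the NT direction satisfies*

$$\mu_k\le\big(1-(1-\beta_{\max})\alpha^*\big)^k\mu_0,\qquad\text{where}\quad\alpha^*:=\frac{\tau}{c_\nu\sqrt{2\nu}}\cdot\frac{\lambda_1(x_0,s_0)}{\mu_0}.$$

**Proof :** By Lemma 3.1, every iterate has $T_1\ge\Phi\ge\lambda_1(x_0,s_0)/(c_\nu\mu_0)$. In the scaling of (3.1),

$$\|\Delta x\|^2+\|\Delta s\|^2=\sum_i(\beta-\lambda_i)^2/\lambda_i\le2\nu/T_1,$$

and the least eigenvalue of $v$ is $\sqrt{T_1}$. Hence $\alpha_k\ge\tau T_1/\sqrt{2\nu}\ge\alpha^*$. Finally, $\mu_{k+1}=(1-(1-\beta_k)\alpha_k)\mu_k$. □

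The next example has an infeasible start. As in [12], the steps shrink along a curved boundary.

**Proposition 3.3** *Let $\tau\in(0,1)$ and $b=1+2/\tau$, and consider*

$$\min\{X_{22}: X_{11}=1,\ X_{12}=b,\ X\succeq0\}$$

*over matrices of order 2. This problem and its dual are strictly feasible. Start either variant of Algorithm 1 at $X_0=S_0=I$, with either direction and no corrector. Then every iterate has $XS=\mu I$ and $b-X_{12}>1$.*

**Proof :** Dual feasibility means $S_{22}=1$ and $S\succeq0$, so strict feasibility is clear. Suppose inductively that $X_{11}=1$, $X_{12}=g<b-1$, $S=\operatorname{adj}X$, and $\mu=\det X\le1$.

Define $\Delta X$ by $\Delta X_{11}=0$, $\Delta X_{12}=b-g$ and $\Delta X_{22}=2g(b-g)+(\beta-1)\mu$. Let $\Delta S=\operatorname{adj}\Delta X$. Then $\Delta X\,S+X\Delta S=(\beta-1)\mu I$. Both operators $\mathcal H$ map $\Delta S$ to $X\Delta S\,X/\mu$ here, so this is the solution of (2.1).

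The matrices $X+\alpha\Delta X$ and $S+\alpha\Delta S$ have the same eigenvalues, and their determinant is $\mu-\alpha(1-\beta)\mu-\alpha^2(b-g)^2$. Its positive root is at most $\sqrt\mu/(b-g)<1$, and the step is $\tau$ times this root. So $g$ increases by at most $\tau\sqrt\mu$, and the new $\mu$ is at most $(1-\tau^2)\mu$. Thus $g$ never exceeds $\tau\sum_{k\ge0}(1-\tau^2)^{k/2}<2/\tau$, which completes the induction. □

These iterates are perfectly centered, so no proximity condition would stop them. They are excluded in [15] by the requirement that complementarity not decrease faster than infeasibility.

## 4 Failure of convergence with the HKM direction

From now on $\tau\in[0.99,1)$, so $0<\epsilon\le0.01$. Our matrices have two blocks of order 2 and fourteen of order 1. We describe them using a scale $t>0$:

| number of blocks | block of $X$ | block of $S$ |
|---|---|---|
| 2 | $\begin{pmatrix}t^2x&tg\\ tg&1\end{pmatrix}$ | $\begin{pmatrix}s&th\\ th&r\end{pmatrix}$ |
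| 2 | $t^2x'$ | $s'$ |
| 4 | $tp$ | $tq$ |
| 6 | $1+tz$ | $1+tz'$ |
| 1 | $1+u$ | $1+u'$ |
| 1 | $1-u$ | $2+u'$ |

All letters now denote scalars. Each block in the first four rows has its own copy of the variables.

We will see that, as $t\to0$, the increments in a step of length $\alpha=t^2a/(\beta\mu)$ satisfy

$$s\,\delta x+x\,\delta s+g\,\delta h=a,\qquad 2s\,\delta g+g\,\delta s+\delta h=0, \tag{4.1}$$

$$s'\delta x'+x'\delta s'=a,\qquad q\,\delta p+p\,\delta q=a, \tag{4.2}$$

$$\delta z+\delta z'=0. \tag{4.3}$$

Equations (4.1) explain the failure. To leading order, the small eigenvalue of $XS$ in a block of order 2 is $t^2(x-g^2)s$. By (4.1), the quantity $(x-g^2)s$ changes by

$$a+(\delta x\,\delta s+2\,\delta g\,\delta h)+(3s-\delta s)(\delta g)^2 .$$

The first two terms are those of linear programming. The third is negative when $s$ more than quadruples. It allows the sum of the small eigenvalues to decrease, which the proof of Lemma 3.1 rules out for the NT direction.

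We first find a solution of (4.1)–(4.2) that repeats while $t$ shrinks by a factor $\rho<1$ per step. Consider sequences indexed by $j\in\mathbb Z$ such that

- $x_j,s_j,x'_j,s'_j$ have period 2,
- $p_j,q_j$ have period 4,
- $g_{j+2}=-g_j$ and $h_{j+2}=-h_j$.

Their increments are defined by

$$\delta x_j=\rho^2x_{j+1}-x_j,\qquad\delta s_j=s_{j+1}-s_j,\qquad\delta g_j=\rho g_{j+1}-g_j,$$

with $x'$ treated like $x$, $s'$ like $s$, and $h,p,q$ like $g$. We also put

$$M_j=\begin{pmatrix}x_j&g_j\\ g_j&1\end{pmatrix},\qquad\delta M_j=\begin{pmatrix}\delta x_j&\delta g_j\\ \delta g_j&0\end{pmatrix},\qquad \Gamma(d)=\sum_{j=0}^3p_jq_{j+d}+2\sum_{j=0}^1g_jh_{j+d}.$$

**Lemma 4.1** *For either variant there are $\rho\in(0,1)$, $a>0$ and sequences as above with the following properties.*

*(a) Equations (4.1) and (4.2) hold for every $j$.*

*(b) $(s_1-s_0)(x_0-x_1)+(s_1'-s_0')(x_0'-x_1')=0$.*

*(c) $\Gamma(d)=\Gamma_0+\Gamma_1\cos(\pi d/2)$ for all $d$, with $\Gamma_0,\Gamma_1>0$.*

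*(d) For $\omega\in\{M,s,x',s',p,q\}$, every $\omega_j$ is positive (definite). So is $\tau\omega_j+\delta\omega_j$, except that it is zero for $\omega=x'$ with $j$ even and, in the separate variant only, for $\omega=q$ with $j\equiv2\pmod 4$.*

**Proof :** Let $\kappa=1$ in the common variant and $\kappa=75\epsilon/\rho$ in the separate variant. With a parameter $\theta\in[3,4]$, set

$$(s_0,s_1)=(1,99),\qquad(g_0,g_1)=(7,-10),\qquad(s_0',s_1')=\Big(\frac{2\epsilon+\rho^2(1-\rho^2)}{2\rho^2+\epsilon(1-\rho^2)},\,1\Big),$$

$$(q_0,q_1,q_2,q_3)=(\theta+2\kappa,\ 75+\theta+\kappa,\ 75,\ \kappa).$$

Given $\rho,\theta,a$, condition (a) is a linear system for $h,x,x',p$. We solve it at $\rho=1$, where $0<\kappa\le1$, and then perturb $\rho$.

*The sequences $h,x,x'$ at $\rho=1$.* The second equation of (4.1) reads $h_1-h_0=-652$ and $-h_0-h_1=-1574$. So $(h_0,h_1)=(1113,461)$. The first equation becomes the nonsingular system

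$$97x_0+x_1=a+4564,\qquad99x_0-197x_1=a-15740.$$

Adding gives $98(x_0-x_1)=a-5588$. Since $s_0'=\epsilon$, the first equation of (4.2) has the unique solution $x_0'=a/\tau^2$, $x_1'=\epsilon a/\tau^2$. The left-hand side of (b) is therefore $2a-5588$, and (b) holds for

$$a=2794,\qquad x_0=74.790\ldots,\qquad x_1=103.300\ldots$$

Both $M_0$ and $M_1$ are positive definite. So are $M_1-0.01M_0$ and $M_2-0.01M_1$, because

$$0.99(x_1-0.01x_0)>101.5>10.07^2,\qquad0.99(x_0-0.01x_1)>73>6.9^2 .$$

At $\rho=1$ we have $\tau\omega_j+\delta\omega_j=\omega_{j+1}-\epsilon\omega_j$. Thus (d) holds for $M$. It holds for $s$ since $1/99>\epsilon$, and for $q$ by inspection.

*The sequence $p$ at $\rho=1$.* This sequence is proportional to $a$, so take $a=1$ for the moment. Its equations are

$$p_3=\frac{1-\kappa p_0}{\theta},\qquad p_2=\frac{75p_3-1}{150-\kappa},\qquad p_1=\frac{q_1p_2-1}{2q_1-75}, \tag{4.4}$$

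$$q_0p_1+(75-\theta-3\kappa)p_0=1. \tag{4.5}$$

Let $p_0\in[0.0035,0.015]$ and define $p_3,p_2,p_1$ by (4.4). As $78\le q_1\le80$,

$$\frac{0.985}\theta\le p_3\le\frac1\theta,\qquad\frac{75p_3-1}{150}\le p_2\le\frac{75p_3-1}{149},\qquad\frac{80p_2-1}{85}\le p_1\le\frac{78p_2-1}{81}. \tag{4.6}$$

These bounds give $0.097<p_1<p_2<p_3\le1/3$ and $\theta p_1<0.43$. Since $q_0\le5\theta/3$, we get $q_0p_1<0.72$. Also $68\le75-\theta-3\kappa\le72$.

The left-hand side of (4.5) is thus an affine function of $p_0$ that is below 1 at $0.0035$ and above 1 at $0.015$. So the system is nonsingular, and its solution has $p_0$ in this interval. Then $p_0/p_3\ge0.0105>\epsilon$, and (d) holds for $p$.

Define

$$N(\theta):=\tfrac12\big[(p_2-p_0)(q_1-q_3)+(p_3-p_1)(q_2-q_0)\big].$$

For $\theta=3$, (4.6) gives $p_3>0.328$, $p_2>0.157$ and $p_1<0.143$. For $\theta=4$, it gives $p_3\le0.25$, $p_2<0.1192$ and $p_1>0.097$. Hence

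$$N(3)>\tfrac12(0.142\cdot78+0.185\cdot70)>12,\qquad N(4)<\tfrac12(0.116\cdot79+0.153\cdot71)<10.1. \tag{4.7}$$

*The function $\Gamma$.* For every $\rho$ we have $q_0+q_2=q_1+q_3=:2\bar q$. Therefore $\Gamma(d)=\Gamma_0+\tilde\Gamma(d)$, where $\Gamma_0=\bar q\sum_{j=0}^3p_j$ and $\tilde\Gamma(d+2)=-\tilde\Gamma(d)$. Condition (c) amounts to $\tilde\Gamma(0)>0$ and $\tilde\Gamma(1)=0$.

Take $\rho=1$ and $a=2794$. Summing the four equations for $p$ gives $2\Gamma_0-2\sum_jp_jq_j=4a$. Consequently

$$\tilde\Gamma(0)=-2a+2(g_0h_0+g_1h_1)=-5588+6362>0,$$

$$\tilde\Gamma(1)=-aN(\theta)+2(g_0h_1-g_1h_0)=28714-2794\,N(\theta).$$

By (4.7), $\tilde\Gamma(1)$ is negative at $\theta=3$ and positive at $\theta=4$.

*Passing to $\rho<1$.* The linear systems remain nonsingular for $\rho$ near 1. Condition (b) remains an affine equation for $a$ with nonzero slope. So (a) and (b) have a solution depending continuously on $(\rho,\theta)$. For $\rho$ close to 1, all the strict inequalities above persist, uniformly in $\theta\in[3,4]$. Fix such a $\rho<1$, and choose $\theta$ with $\tilde\Gamma(1)=0$.

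It remains to check (d) for $x'$ and $s'$, and the exceptional case for $q$. Subtracting the two equations for $x'$ gives

$$(2-s_0'+\rho^2s_0')\,x_1'=(\rho^2-1+2s_0')\,x_0'.$$

By the choice of $s_0'$, this says $\rho^2x_1'=\epsilon x_0'$, that is, $\tau x_0'+\delta x_0'=0$. Since $\rho<1$, we have $s_0'>\epsilon$, that is, $\tau s_1'+\delta s_1'>0$. The other two inequalities for $x'$ and $s'$ are already strict at $\rho=1$. Finally, $\tau q_2+\delta q_2=\rho\kappa-75\epsilon$ vanishes in the separate variant. □

We now build the semidefinite program. Put

$$n^k=\Big(\sqrt{\Gamma_0},\ \sqrt{\Gamma_1}\cos\frac{\pi k}2,\ \sqrt{\Gamma_1}\sin\frac{\pi k}2\Big),\qquad z^k=\frac1{\sqrt2}(n^k,-n^k)\in\mathbb R^6.$$

Then $\langle z^k,z^l\rangle=\Gamma(l-k)$, and the entries of $z^k$ sum to zero.

Let $\zeta$ denote the list of all variables in the table. Define the *model point* $\zeta_k^*$ as follows. In each of the first three rows, number the blocks $i=0,1,\dots$, and give block $i$ the terms of index $k+i$ from Lemma 4.1. Set $z=z^k$, $z'=-z^k$, $r=1$ and $u=u'=0$. The model points have period 4.

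Let $L_1\subset\mathbb R^4$ be the span of the vectors $(x,x')$ of the model points. Let $L_2\subset\mathbb R^{12}$ be the span of their vectors $(g,p,z)$. The primal equality constraints say that $X$ has the form in the table with

$$(x,x')\in L_1,\qquad(g,p,z)\in L_2. \tag{4.8}$$

This affine space of matrices does not depend on $t$. The cost matrix $C$ is the matrix $S$ of $\zeta_0^*$ at $t=0$. A matrix $S$ then satisfies the dual equality constraints if and only if

$$(s,s')-(s_0,s_1,s_0',s_1')\perp L_1,\qquad(2h,q,z')\perp L_2. \tag{4.9}$$

Let $\mathcal A$ be the affine space of all $\zeta$ satisfying (4.8) and (4.9). By Lemma 4.1(b) and (c), the model points lie in $\mathcal A$. By (d), every $\zeta\in\mathcal A$ near a model point gives a strictly feasible pair for small $t>0$.

On the feasible set, $\langle C,X\rangle=11-u+(\text{a positive combination of the entries }t^2x,\ t^2x')$. Those entries are nonnegative and $u\le1$. So the optimal value is 10, attained with $u=1$ and the other primal variables zero.

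Next we compare the true direction with the model. Estimates $O(\cdot)$ are uniform for small $t$, for $\zeta\in\mathcal A$ near the model points, and for $\beta\in[\beta_{\min},1]$. In this region $\mu$ is close to $11/18$.

**Lemma 4.2** *For $\zeta\in\mathcal A$ near a model point, (4.1)–(4.3) with $a=1$ have a unique solution $d(\zeta)$ that is parallel to $\mathcal A$ and has zero components in $r,u,u'$. It is smooth in $\zeta$. With or without Mehrotra's corrector, the HKM direction, written as a change of $\zeta$ at fixed $t$, is*

$$\Delta\zeta=\frac{\beta\mu}{t^2}\big(d(\zeta)+O(t)\big).$$

**Proof :** The last two blocks decouple, and their direction is $O(1)$. On the other blocks, consider the system $\delta X+\mathcal H\,\delta S=R$, with $\delta X$ and $\delta S$ parallel to the feasible affine spaces. Write the unknowns using the increments of the variables in the table, but write the increment of $r$ as $t^2\delta r$.

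Give weight $t^2$ to the diagonal entries of the blocks of order 2 and to the $x'$-blocks. Give weight $t$ to the remaining entries. Call $R$ *admissible* if each entry is at most of the order of its weight.

In a block of order 2,

$$X\,\delta S=\begin{pmatrix}t^2(x\,\delta s+g\,\delta h)&t^3(x\,\delta h+g\,\delta r)\\ t(g\,\delta s+\delta h)&t^2(g\,\delta h+\delta r)\end{pmatrix},\qquad S^{-1}=\frac1{sr-t^2h^2}\begin{pmatrix}r&-th\\-th&s\end{pmatrix}.$$

Divide each equation by its weight. The resulting square system has coefficients that are smooth in $(\zeta,t)$, including at $t=0$. There the left-hand sides for a block of order 2 are

$$\delta x+\frac{x\,\delta s+g\,\delta h}{s},\qquad\delta g+\frac{g\,\delta s+\delta h}{2s},\qquad\frac{g\,\delta h+\delta r}r-\frac{h(g\,\delta s+\delta h)}{sr}. \tag{4.10}$$

For the scalar blocks they are $\delta x'+x'\delta s'/s'$, $\delta p+p\,\delta q/q$ and $\delta z+\delta z'$.

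This limiting system is nonsingular. Indeed, a solution with zero right-hand side has

$$\delta x\,\delta s+2\,\delta g\,\delta h=-\frac{x-g^2}s(\delta s)^2-4s(\delta g)^2$$

in each block of order 2. Each scalar block also contributes a negative multiple of a square to $t^{-2}\langle\delta S,\delta X\rangle$. The total is zero by (4.8) and (4.9), so all the squares vanish. The equations then force all unknowns to vanish. Consequently the unknowns are $O(1)$ whenever $R$ is admissible.

We treat the three parts of the right-hand side in turn.

*Centering.* The matrix $t^2S^{-1}$ is admissible. After division by the weights, its limit is $(1/s,0,1/r)$ in (4.10), and $1/s'$, $1/q$, $0$ in the scalar blocks. These are equations (4.1)–(4.3) with $a=1$, together with an equation defining $\delta r$. So $\beta\mu S^{-1}$ contributes $\beta\mu t^{-2}(d(\zeta)+O(t))$ to $\Delta\zeta$.

*The predictor.* Let $\hat S$ equal $\operatorname{diag}(0,r)$ in the blocks of order 2, one in the $z$-blocks, and zero elsewhere. It is parallel to the dual affine space, because the entries of each $z^k$ sum to zero. In a block of order 2,

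$$X\hat SS^{-1}=\frac r{sr-t^2h^2}\begin{pmatrix}-t^2gh&tgs\\-th&s\end{pmatrix}.$$

Hence $\mathcal H\hat S-X$ is admissible in these blocks, and it is clearly so in the others. The predictor is therefore $\Delta X^a=\delta X$, $\Delta S^a=\delta S-\hat S$, with unknowns of size $O(1)$. It contributes $O(1/t)$ to $\Delta\zeta$.

*The corrector.* In a block of order 2, the description just obtained gives

$$\Delta X^a=\begin{pmatrix}O(t^2)&O(t)\\O(t)&0\end{pmatrix},\qquad\Delta S^aS^{-1}=\begin{pmatrix}O(1)&O(t)\\O(t)&O(1)\end{pmatrix}.$$

In a scalar block, $\Delta X^a$ is admissible and $\Delta S^aS^{-1}=O(1)$. Thus $\operatorname{sym}(\Delta X^a\Delta S^aS^{-1})$ is admissible, and it contributes $O(1)$. □

Assume now that $\beta_k$ is a continuous function of the current strictly feasible iterate, with values in $[\beta_{\min},1]$. If that iterate is represented at scale $t$, we represent the next one at scale $\rho t$. This means applying a linear map $\mathcal R:\mathcal A\to\mathcal A$, which divides $x,x'$ by $\rho^2$, divides $g,h,p,q,z,z'$ by $\rho$, and fixes the other variables.

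**Lemma 4.3** *Near $\zeta_k^*$, one iteration of Algorithm 1 is a continuous map of the form $\zeta\mapsto F_k(\zeta)+O(t)$. Here $F_k=F_{k+4}$ is smooth, takes values in $\mathcal A$, and satisfies $F_k(\zeta_k^*)=\zeta_{k+1}^*$.*

**Proof :** The vector $\mathcal R^{-1}\zeta_{k+1}^*-\zeta_k^*$ is parallel to $\mathcal A$. It satisfies (4.1)–(4.3) by Lemma 4.1(a) and because $z'=-z$ at the model points. By uniqueness, it equals $a\,d(\zeta_k^*)$.

Write a trial step as $\alpha=t^2a'/(\beta\mu)$. In the primal and dual tests (2.2), remove the powers of $t$ from the primal blocks of order 2 by a diagonal congruence. Remove them from the $x'$-, $p$- and $q$-blocks by division. By Lemma 4.2, as $(\zeta,t,a')\to(\zeta_k^*,0,a)$ the tested blocks tend to:

- $\tau M_j+\delta M_j$ and $\operatorname{diag}(\tau s_j+\delta s_j,\ \tau)$ for the blocks of order 2;
- $\tau\omega_j+\delta\omega_j$ for $\omega=x',s',p,q$;
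- positive multiples of $\tau$ for the remaining blocks.

By Lemma 4.1(d), exactly one primal block, an $x'$-block, is singular in the limit. Nearby, that block determines the primal step, so

$$\alpha_p=\frac{t^2}{\beta\mu}\big(a_p(\zeta)+O(t)\big),\qquad a_p(\zeta):=-\tau x'/d_{x'}(\zeta).$$

This step is less than 1 for small $t$. The function $a_p$ is smooth, and $a_p(\zeta_k^*)=a$.

In the common variant all dual tests are strict, so this is also the dual step, and we put $a_d=a_p$. In the separate variant exactly one $q$-block determines the dual step in the same way, with $a_d(\zeta):=-\tau q/d_q(\zeta)$ and $a_d(\zeta_k^*)=a$.

Split $d=d^p+d^d$ into its primal and dual parts. Then $F_k(\zeta):=\mathcal R(\zeta+a_pd^p+a_dd^d)$ has the stated properties. □

The model orbit need not be stable. The following form of the Lyapunov–Perron argument nevertheless supplies a true orbit converging to it.

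**Lemma 4.4** *Let $J$ be a square matrix and $0<\eta<1$. For each small $t_0>0$, let $f_0,f_1,\dots$ be continuous maps on a fixed neighborhood of zero such that $\|f_j(\xi)\|\le c\,(\|\xi\|^2+t_0\eta^j)$, where $c$ is independent of $j$ and $t_0$. Then there is $\gamma<1$ such that, for all small $t_0$, the recursion $\xi_{j+1}=J\xi_j+f_j(\xi_j)$ has a solution with $\|\xi_j\|\le\sqrt{t_0}\,\gamma^j$.*

**Proof :** Choose $\gamma\in(\eta,1)$ different from the modulus of every eigenvalue of $J$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues of modulus below and above $\gamma$. The set $\Omega$ of sequences with $\|\xi_j\|\le\sqrt{t_0}\,\gamma^j$ is convex, and it is compact in the product topology. On $\Omega$ define

$$(G\xi)_j=\sum_{i<j}J^{j-1-i}\Pi_-f_i(\xi_i)-\sum_{i\ge j}J^{j-1-i}\Pi_+f_i(\xi_i),$$

where negative powers are taken on the range of $\Pi_+$.

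We have $\|f_i(\xi_i)\|\le2ct_0\gamma^i$. Summing two geometric series gives $\|(G\xi)_j\|\le c't_0\gamma^j$, with $c'$ independent of $j$ and $t_0$. So $G$ maps $\Omega$ into itself for small $t_0$. It is continuous because the series converge uniformly. By the Schauder–Tychonoff theorem it has a fixed point, and a fixed point solves the recursion. □

We can now prove the main theorem.

**Theorem 4.5** *Let $\tau\in[0.99,1)$, and fix either the common or the separate variant of Algorithm 1. There is a primal and dual strictly feasible semidefinite program of order 18, with optimal value 10, that has the following property.*

*Use the HKM direction, with or without Mehrotra's corrector. Let $\beta_k$ be any continuous function of the current iterate with values in $[\beta_{\min},1]$, where $\beta_{\min}>0$. Then there is a strictly feasible starting point from which the step lengths are summable and*

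$$\langle C,X_k\rangle\to11,\qquad\langle b,y_k\rangle\to0.$$

**Proof :** Use the problem (4.8)–(4.9), and represent the $k$-th iterate by $\zeta_k\in\mathcal A$ at scale $t_k=\rho^kt_0$. Put $\xi_j=\zeta_{4j}-\zeta_0^*$, and let $J$ be the derivative of $F_3\circ F_2\circ F_1\circ F_0$ at its fixed point $\zeta_0^*$.

By Lemma 4.3 and Taylor's theorem, four iterations take the form required in Lemma 4.4, with $\eta=\rho^4$. So for small $t_0$ there is a strictly feasible start with $\xi_j\to0$. Lemma 4.3 then gives $\zeta_k-\zeta_k^*\to0$. The step lengths are $O(t_k^2)$, and hence summable.

Since $t_k\to0$ and $u\to0$, we get $\langle C,X_k\rangle\to11$. In the limit, the blocks of order 2 contribute 2 to $\langle S_k,X_k\rangle$, the $z$-blocks contribute 6, the last two blocks contribute 3, and the others contribute 0. Therefore $\langle b,y_k\rangle=\langle C,X_k\rangle-\langle S_k,X_k\rangle\to0$. □

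The theorem also applies to Mehrotra's rule $\beta=\min\{1,(\mu^a/\mu)^3\}$, where $\mu^a$ is the value of $\mu$ after a ratio-test step along the predictor. At $u=u'=0$, the predictor has $\Delta u'=-4/3$. Near the model points its dual step is thus at most $3/4+o(1)$. The six $z$-blocks alone then give $\mu^a/\mu\ge1/8$. So this rule agrees there with a continuous rule bounded below by $1/512$.

## 5 Conclusion

For step fractions of at least 0.99, the ratio test and a positive centering parameter do not guarantee convergence with the HKM direction. This is so even from a strictly feasible start, and even with a common step length, for which the duality gap never increases. The NT direction does converge from such a start, with a common step length, no corrector, and centering parameters bounded away from zero and one. Proposition 3.3 shows that infeasible starts require a further safeguard for either uncorrected direction.

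Theorem 4.5 has several limitations. Its starting point is close to the boundary, and we have not shown that failure occurs on an open set of starting points. Continuity gives only that, for each $k$, the gap stays above 10 for $k$ iterations from an open set of them. Existing codes also use smaller or adaptive step fractions and other heuristics, so the theorem concerns Algorithm 1 and not any particular code. We do not know whether failure can occur from a point on the central path, or for every $\tau\in(0,1)$.

Finally, the constant $c_\nu$ in Theorem 3.2 is doubly exponential in $\nu$, so that theorem is not a polynomial bound. We also do not know whether it extends to infeasible starts when the two complementarity conditions of [15] are kept and only the neighborhood is replaced by the ratio test.
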